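# Compressive Inverse of Diagonally Dominant Light Transport without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu, Ng, Pahwa, Quek and Huang showed that a sparse inverse light transport matrix (i-LTM) can be computed directly from a few photographs, provided that submatrices of the forward matrix (f-LTM) are very well conditioned. We remove the conditioning hypothesis for invertible f-LTMs that are diagonally dominant by rows in the sparsifying basis. A single set of $O(k\log(eN/k))$ illumination patterns serves all such $N\times N$ matrices at once. From noiseless photographs, any $k$-sparse coefficient vector, in particular any $k$-sparse row of the i-LTM, is recovered exactly by at most $4k+1$ linear programs. This number of patterns has the optimal order for recovering all $k$-sparse vectors. The original $\ell_1$ program can fail on the same class with $N-2$ patterns.

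The result follows from a general trade-off between the *leakage* of the f-LTM and the null space constant of the patterns. For dominant matrices whose inverse is not sparse, $O(\varepsilon^{-3}k\log(eN/k))$ patterns give an approximate inverse with $O(k/\varepsilon)$ nonzeros per row. The $\ell_1$ residual of each row is within a factor $1+\varepsilon$ of the best attainable with $k$ nonzeros.

## 1 Introduction

The f-LTM $\mathbf T$ of a scene maps an illumination pattern to a photograph. Its inverse removes interreflections and separates light bounces [21]. Chu *et al.* [6] proposed to compute $\mathbf T^{-1}$ by $\ell_1$ minimization from patterns $\mathbf L$ and photographs $\mathbf C=\mathbf T\mathbf L$, without forming $\mathbf T$. Their main theorem [6, Theorem 3.1] guarantees the recovery of every $k$-sparse vector when

$$\kappa_{2k}^2\,\gamma(2k)<\sqrt2+1. \tag{1}$$

Here $\kappa_{2k}$ is the condition number of the transport dictionary on $2k$-sparse vectors, and $\gamma(2k)\ge1$ is the dictionary-adapted isometry ratio of the patterns. Once $\kappa_{2k}$ exceeds $1.56$, no choice of patterns satisfies Eq. 1.

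To justify invertibility and compressibility, Chu *et al.* rely on the diagonal dominance of the f-LTM, in both the pixel basis and the wavelet basis [6, Section 3.1]. Their theorem does not use this structure. We show that dominance by rows in the sparsifying basis can replace the conditioning hypothesis altogether, although dominant matrices can be arbitrarily ill conditioned. The remaining condition concerns the patterns alone. The improvement requires a new decoder, because the original one provably fails on this class. As in [6], the f-LTM is real, square and invertible.

## 2 Previous Work

### 2.1 Inverse light transport computation

Seitz *et al.* [21] introduced inverse light transport. O'Toole and Kutulakos [17] apply the inverse to an image through adaptive optical iterations. The closest work to ours is the non-adaptive method of [6].

In numerical linear algebra, matrix probing fits an inverse within a prescribed linear family [5]. Adaptive queries give spectral approximations of symmetric M-matrices and Laplacians [11]. When the matrix is fully known, sparse approximate inverses can be built by enlarging a support according to the residual [10]. Known nonnegative systems with a sparse nonnegative solution can also be solved approximately and sparsely in the $\ell_1$ norm [2]. In our problem the matrix and the support are both unknown, and the patterns are fixed in advance.

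### 2.2 Forward light transport acquisition

A compressible f-LTM can be acquired by compressed sensing [19, 22]. Related methods recover sparse matrices from matrix-vector products [16, 18]. These methods concern the sparse entries of the matrix being probed. We make no sparsity assumption on $\mathbf T$.

### 2.3 Compressed sensing

Let $\mathbb S_k$ be the set of $k$-sparse vectors in $\mathbb R^N$. We write $\mathbf z_S$ for the vector that agrees with $\mathbf z$ on $S$ and vanishes elsewhere. The *null space constant* $\theta_s(\mathbf\Psi)$ is the least $\theta$ such that

$$\|\mathbf z_S\|_1\le\theta\,\|\mathbf z_{S^c}\|_1\qquad\text{for all }\mathbf z\in\ker\mathbf\Psi,\ |S|\le s,$$

and is $\infty$ if there is no such number. It is classical that $\ell_1$ minimization recovers all of $\mathbb S_k$ if and only if $\theta_k<1$ [8, Lemma 2.2].

Later work already improves the constant in Eq. 1. Put $\omega=\kappa_{2k}^2\gamma(2k)$. After rescaling, the encoding matrix has restricted isometry constant $\delta_{2k}\le(\omega-1)/(\omega+1)$. Cai and Zhang [3] proved that $\delta_{2k}<1/\sqrt2$ suffices for $\ell_1$ recovery, so Eq. 1 can be relaxed to

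$$\kappa_{2k}^2\,\gamma(2k)<3+2\sqrt2. \tag{2}$$

The constant $1/\sqrt2$ cannot be raised uniformly in $k$ [7].

For random patterns and a fixed dictionary, anisotropic compressed sensing allows larger condition numbers. Its general bounds on the number of measurements grow with a global or restricted condition number [14, 15, 20]. Such dependence has been removed for certain Gaussian models, including attractive and walk-summable models [12] and designs with a known dependency structure of low treewidth [13]. Those hypotheses concern the precision matrix and differ from ours. We know of no earlier efficient method that uses $O(k\log(eN/k))$ fixed patterns for all dominant matrices.

## 3 Compressive Inverse without Conditioning

Let $\mathbf W$ be the orthonormal sparsifying basis, and write $\mathbf T=\mathbf W\widehat{\mathbf T}\mathbf W^T$. For patterns $\mathbf L\in\mathbb R^{N\times m}$, put

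$$\mathbf\Phi=\mathbf L^T\mathbf W,\qquad \mathbf A=\mathbf C^T\mathbf W=\mathbf\Phi\,\widehat{\mathbf T}^T. \tag{3}$$

The $i$-th row of $\widehat{\mathbf T}^{-1}$, written as a column $\mathbf h_i$, satisfies $\mathbf A\mathbf h_i=\mathbf\Phi\mathbf e_i$. With $\mathbf b=\mathbf\Phi\mathbf e_i$, the decoder of [6] is

$$(P4)\qquad \min\|\mathbf x\|_1\quad\text{s.t.}\quad\mathbf A\mathbf x=\mathbf b .$$

This program does not exploit the fact that the left factor $\mathbf\Phi$ of $\mathbf A$ is known. For any trial vector $\mathbf x$, the computable quantity $\mathbf b-\mathbf A\mathbf x$ is a measurement by $\mathbf\Phi$ of the residual $\mathbf e_i-\widehat{\mathbf T}^T\mathbf x$. We apply $\ell_1$ minimization to this residual and use the result to locate the support of $\mathbf h_i$. Table 1 compares the two approaches.

| | Chu *et al.* [6], sharpened by [3] | This paper, dominant case |
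|---|---|---|
| f-LTM | $\kappa_{2k}<1+\sqrt2$ | row dominant, any condition number |
| Patterns | Eq. 2, which involves $\mathbf T$ | $\theta_{4k}(\mathbf\Phi)\le1/5$ |
| Quantity minimized | coefficients | estimated residual |
| Linear programs per row | $1$ | at most $4k+1$ |

Table 1: Two sufficient conditions for exact reconstruction.

We work with a general factorization $\mathbf A=\mathbf\Psi\mathbf D$, where $\mathbf\Psi\in\mathbb R^{m\times N}$ is known and $\mathbf D\in\mathbb R^{N\times N}$ is invertible and unknown. The main case is $(\mathbf\Psi,\mathbf D)=(\mathbf\Phi,\widehat{\mathbf T}^T)$. All proofs are in the supplementary material after the references.

### 3.1 Diagonal dominance and leakage of the f-LTM

We call $\widehat{\mathbf T}$ *dominant* if it is invertible and $\sum_{j\ne i}|\widehat T_{ij}|\le|\widehat T_{ii}|$ for every $i$. The feature of dominance that we need is measured by the following quantity.

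**Definition 3.1.** The *leakage* $\lambda_s(\mathbf D)$ is the least $\lambda$ such that

$$\|(\mathbf D\mathbf x)_{S^c}\|_1\le\lambda\,\|(\mathbf D\mathbf x)_S\|_1\qquad\text{whenever }\operatorname{supp}\mathbf x\subseteq S,\ |S|\le s, \tag{4}$$

and is $\infty$ if there is no such number.

Eq. 4 compares two parts of $\mathbf D\mathbf x$ with each other. It does not prevent $\mathbf D\mathbf x$ from being very small relative to $\mathbf x$.

**Remark 3.1.** *The following bounds hold for every $s$.*

*(a) If $\sum_{j\ne i}|\widehat T_{ij}|\le\beta|\widehat T_{ii}|$ for all $i$, with $\beta\le1$, then $\lambda_s(\widehat{\mathbf T}^T)\le\beta$. In particular, the leakage is at most $1$ in the dominant case.*

*(b) If $\widehat{\mathbf T}=(\mathbf I-\mathbf B)^{-1}$, and every row of $\mathbf B$ has $\ell_1$ norm at most $\beta<1$, then $\lambda_s(\widehat{\mathbf T}^T)\le\beta/(1-\beta)$.*

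### 3.2 Reconstruction condition for the i-LTM

We first determine when the sparse solution is unique. We then give an efficient decoder, and finally treat inverses that are not sparse.

#### 3.2.1 When is the solution unique?

**Lemma 3.1.** *Let $\lambda>0$. The matrix $\mathbf\Psi\mathbf D$ is injective on $\mathbb S_k$ for every invertible $\mathbf D$ with $\lambda_{2k}(\mathbf D)\le\lambda$ if and only if*

$$\lambda\,\theta_{2k}(\mathbf\Psi)<1. \tag{5}$$

*If Eq. 5 fails, there is a counterexample $\mathbf D$ with leakage at most $\lambda$ at every order. For $\lambda\le1$, it can be chosen with $\mathbf D^T$ dominant.*

Thus Eq. 5 is necessary for any decoder that serves the whole class, whatever its running time.

#### 3.2.2 When does efficient reconstruction work?

For an index set $J$, consider the linear program

$$(P5)\qquad\min_{\mathbf x,\mathbf v}\|\mathbf v\|_1\quad\text{s.t.}\quad\mathbf A\mathbf x+\mathbf\Psi\mathbf v=\mathbf b,\quad\operatorname{supp}\mathbf x\subseteq J,\quad\mathbf v_J=\mathbf 0 .$$

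**Algorithm 1.** The input is $\mathbf\Psi,\mathbf A,\mathbf b$. Start with $J=\emptyset$ and $\mathbf w=\mathbf 0\in\mathbb R^N$, and repeat the following steps.

1. Let $(\mathbf x,\mathbf v)$ be any minimizer of (P5).
2. If $\mathbf v=\mathbf 0$, return $\mathbf x$.
3. Let $t=\min\{(1-w_j)/|v_j|:v_j\ne0\}$, and let $j^*$ be one index attaining the minimum. Replace each $w_j$ by $w_j+t|v_j|$, and add $j^*$ to $J$.

The algorithm needs neither $k$ nor any bound on $\mathbf D$.

Several of its ingredients have precedents. Leaving a detected support unpenalized comes from modified compressed sensing [23] and iterative support detection [24]. Growing a support from residuals appears in [10]. Step 3 adapts the pricing rule of Bar-Yehuda and Even [1]. Remark 3.1(a) is a form of the classical bound on elimination multipliers for dominant matrices [25]. The new step is to show that (P5), which sees $\mathbf D$ only through $\mathbf\Psi\mathbf D$, places a fixed share of $\|\mathbf v\|_1$ on the missing support.

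**Theorem 3.1.** *Let $\mathbf A=\mathbf\Psi\mathbf D$ with $\mathbf D$ invertible. Suppose that $\lambda_s(\mathbf D)\le\lambda<\infty$ and $\theta_s(\mathbf\Psi)\le\theta$, and put $\bar\lambda=\max(1,\lambda)$. Assume that*

$$(2\lambda+\bar\lambda)\,\theta<1\qquad\text{and}\qquad s\ge(1+\lambda q)\,k,\quad\text{where } q=\frac{1+\bar\lambda\theta}{1-(2\lambda+\bar\lambda)\theta}. \tag{6}$$

*Then, for every $\mathbf h\in\mathbb S_k$, Algorithm 1 with $\mathbf b=\mathbf A\mathbf h$ returns $\mathbf h$ after at most $s+1$ linear programs.*

For $\lambda\ge1$, the first inequality in Eq. 6 reads $\lambda\theta<1/3$. It differs from the necessary condition in Eq. 5 by a factor $3$ and by the larger order $s$.

The earlier guarantees correspond to the endpoint $\lambda=0$. Take $\mathbf\Psi=\mathbf A$, $\mathbf D=\mathbf I$ and $s=k$. The first linear program is then (P4), and Eq. 6 becomes $\theta_k(\mathbf A)<1$, which follows from either Eq. 1 or Eq. 2. The gain comes from the factorization in Eq. 3.

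**Corollary 3.1.** *Let $N\ge8k$, and fix $\mathbf W$.*

*(a) If $\theta_{4k}(\mathbf\Phi)\le1/5$, then for every dominant $\widehat{\mathbf T}$, Algorithm 1 with $\mathbf\Psi=\mathbf\Phi$ recovers every $\mathbf h\in\mathbb S_k$ using at most $4k+1$ linear programs. If the rows of $\widehat{\mathbf T}^{-1}$ are $k$-sparse, this reconstructs $\mathbf T^{-1}$ exactly from $\mathbf L$ and $\mathbf C$.*

*(b) There are absolute constants $c_0,c_1>0$ with the following property. If $\mathbf L$ has independent uniform $\pm1$ entries and $m\ge c_0k\ln(eN/k)$, then $\theta_{4k}(\mathbf\Phi)\le1/5$ with probability at least $1-2e^{-c_1m}$.*

*(c) If, for a fixed $\mathbf L$, some decoder recovers every $\mathbf h\in\mathbb S_k$ from $(\mathbf\Phi,\mathbf A,\mathbf A\mathbf h)$ for every dominant $\widehat{\mathbf T}$, then $m\ge k\ln(N/4k)/\ln9$.*

Theorem 3.1 also covers matrices that are not dominant. For leakage at most $\lambda$ at order $s=\lceil(1+3\lambda)k\rceil$, with $\lambda\ge1$, it suffices that $\theta_s(\mathbf\Phi)\le1/(5\lambda)$. When $2s\le N$, this holds with high probability for $O(\lambda^3k\log(eN/k))$ Bernoulli patterns.

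#### 3.2.3 What if the inverse is not sparse?

For a target $\mathbf g\in\mathbb R^N$, let

$$\sigma_k(\mathbf g)=\min_{\mathbf h\in\mathbb S_k}\|\mathbf g-\mathbf D\mathbf h\|_1 .$$

Running Algorithm 1 *with budget $n$* means that Step 2 also returns $\mathbf x$ when $|J|=n$.

**Theorem 3.2.** *Let $0<\varepsilon\le1$, $n=\lceil12k/\varepsilon\rceil$ and $s=n+k$. Let $\mathbf A=\mathbf\Psi\mathbf D$, with $\mathbf D$ invertible, $\lambda_s(\mathbf D)\le1$ and $\theta_s(\mathbf\Psi)\le\varepsilon/24$. For every $\mathbf g$, Algorithm 1 with budget $n$ and $\mathbf b=\mathbf\Psi\mathbf g$ returns a vector $\hat{\mathbf h}\in\mathbb S_n$ such that*

$$\|\mathbf g-\mathbf D\hat{\mathbf h}\|_1\le(1+\varepsilon)\,\sigma_k(\mathbf g). \tag{7}$$

When $2s\le N$, the condition on $\mathbf\Psi=\mathbf\Phi$ holds with high probability for $O(\varepsilon^{-3}k\log(eN/k))$ Bernoulli patterns. For dominant $\widehat{\mathbf T}$, take $\mathbf g=\mathbf e_1,\dots,\mathbf e_N$ and use the outputs as the rows of a matrix $\mathbf M$. Then

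$$\|\mathbf M\widehat{\mathbf T}-\mathbf I\|_\infty\le(1+\varepsilon)\min_{\mathbf M'}\|\mathbf M'\widehat{\mathbf T}-\mathbf I\|_\infty ,$$

where $\mathbf M'$ ranges over matrices with $k$-sparse rows and $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row.

Camera noise perturbs the encoding matrix itself. If $\mathbf\Phi$ has rank $m$, every perturbation of $\mathbf A$ can be written as $\mathbf\Phi\mathbf E$, and we measure it through $\mathbf E$.

**Corollary 3.2.** *Let $\widehat{\mathbf T}$ be dominant with positive diagonal, let $\mathbf D=\widehat{\mathbf T}^T$, and let $\theta_{13k}(\mathbf\Phi)\le1/24$. Suppose that we observe $\widetilde{\mathbf A}=\mathbf\Phi(\mathbf D+\mathbf E)$, where every column of $\mathbf E$ has $\ell_1$ norm at most a known $\eta>0$. Run Algorithm 1 with budget $12k$ on $(\mathbf\Phi,\ \widetilde{\mathbf A}+2\eta\mathbf\Phi,\ \mathbf\Phi\mathbf g)$. Its output satisfies*

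$$\|\mathbf g-\mathbf D\hat{\mathbf h}\|_1\le13\,\|\mathbf g-\mathbf D\mathbf h\|_1+36\,\eta\,\|\mathbf h\|_1\qquad\text{for all }\mathbf h\in\mathbb S_k .$$

## 4 Examples

The comparisons in this section are analytic.

**Two coupled patches.** For $0<\beta<1$, let

$$\widehat{\mathbf T}_\beta=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}\oplus\mathbf I_{N-2}. \tag{8}$$

This matrix is dominant, its inverse has $2$-sparse rows, and $\kappa_4=(1+\beta)/(1-\beta)$. Even with $\gamma=1$, Eq. 1 requires $\beta<0.22$, and Eq. 2 requires $\beta<\sqrt2-1$. Corollary 3.1 covers every $\beta<1$ with the same $O(\log N)$ patterns.

The corollary applies equally if $\mathbf I_{N-2}$ is replaced by the dense dominant block $(\mathbf I-\mathbf P/2)^{-1}$, where $\mathbf P$ is the cyclic shift. The inverse then still has $2$-sparse rows, although the f-LTM is no longer sparse.

**Comparison on accuracy.** No sharper analysis of (P4) can give Corollary 3.1.

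**Proposition 4.1.** *For every $\mathbf L$ with $m\le N-2$, the coordinates can be ordered so that, for all $\beta$ sufficiently close to $1$, the first row of $\widehat{\mathbf T}_\beta^{-1}$ is not a minimizer of (P4).*

**Comparison on complexity.** After the coordinates fixed at zero are removed, (P5) has $N$ unknowns and $m$ equations, as does (P4). In the dominant case, exact reconstruction therefore uses at most $4k+1$ programs of the original size per row. All of them use the same photographs.

## 5 Conclusion and future work

For f-LTMs that are dominant by rows in the sparsifying basis, direct reconstruction needs no condition number. One set of $O(k\log(eN/k))$ patterns suffices for all such scenes, and this order is necessary for recovering all $k$-sparse vectors. More generally, recovery is controlled by the leakage and the null space constant.

We do not know whether efficient recovery is possible under Eq. 5 alone, or whether the factor $\varepsilon^{-3}$ can be reduced. Our lower bound does not address the narrower task of recovering only the rows of a sparse inverse. Dominance by columns, or in a basis other than the sparsifying one, is not covered unless the leakage is bounded for another reason.

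## Supplementary material

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and $w(U)=\sum_{j\in U}w_j$.

### A Proof of Remark 3.1

Let $\mathbf D=\widehat{\mathbf T}^T$ and $\operatorname{supp}\mathbf x\subseteq S$.

(a) For $j\in S$, put $p_j=\sum_{i\in S\setminus\{j\}}|D_{ij}|$ and $o_j=\sum_{i\notin S}|D_{ij}|$. Since $\beta\le1$,

$$o_j\le\beta|D_{jj}|-p_j\le\beta(|D_{jj}|-p_j).$$

The triangle inequality now gives

$$\|(\mathbf D\mathbf x)_{S^c}\|\le\sum_{j\in S}o_j|x_j|\le\beta\sum_{j\in S}(|D_{jj}|-p_j)|x_j|\le\beta\,\|(\mathbf D\mathbf x)_S\|.$$

(b) The vector $\mathbf r=\mathbf D\mathbf x$ satisfies $\mathbf r=\mathbf x+\mathbf B^T\mathbf r$. Hence

$$\|\mathbf r_{S^c}\|\le\|\mathbf B^T\mathbf r\|\le\beta(\|\mathbf r_S\|+\|\mathbf r_{S^c}\|).$$

Rearranging gives the claim. ∎

### B Proof of Lemma 3.1

Write $\theta=\theta_{2k}(\mathbf\Psi)$, and suppose that $\lambda\theta<1$. Let $\mathbf x$ be supported on a set $S$ with $|S|\le2k$, and let $\mathbf r=\mathbf D\mathbf x$ lie in $\ker\mathbf\Psi$. Then

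$$\|\mathbf r_S\|\le\theta\|\mathbf r_{S^c}\|\le\lambda\theta\|\mathbf r_S\|.$$

So $\mathbf r_S=\mathbf 0$. Eq. 4 gives $\mathbf r=\mathbf 0$, and hence $\mathbf x=\mathbf 0$. This proves injectivity on $\mathbb S_k$.

Conversely, suppose that $\lambda\theta\ge1$. By compactness of the unit sphere of $\ker\mathbf\Psi$, there are a nonzero $\mathbf z\in\ker\mathbf\Psi$ and a set $S$ with $|S|\le2k$ such that $\|\mathbf z_{S^c}\|\le\lambda\|\mathbf z_S\|$. In particular, $\mathbf z_S\ne\mathbf 0$. Put

$$\mathbf D=\mathbf I+\frac{\mathbf z_{S^c}\operatorname{sgn}(\mathbf z_S)^T}{\|\mathbf z_S\|}.$$

The second term has square zero, so $\mathbf D$ is invertible. Also, $(\mathbf D\mathbf x)_S=\mathbf x_S$ for all $\mathbf x$. If $\mathbf x$ is supported on any set $U$, then

$$\|(\mathbf D\mathbf x)_{U^c}\|\le\lambda\|\mathbf x_{S\cap U}\|=\lambda\|(\mathbf D\mathbf x)_{S\cap U}\|\le\lambda\|(\mathbf D\mathbf x)_U\|.$$

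So the leakage is at most $\lambda$ at every order. The diagonal entries of $\mathbf D$ equal $1$, and its off-diagonal absolute column sums are at most $\lambda$. Thus $\mathbf D^T$ is dominant when $\lambda\le1$.

Finally, $\mathbf\Psi\mathbf D\mathbf z_S=\mathbf\Psi\mathbf z=\mathbf 0$. Writing $\mathbf z_S$ as a difference of two vectors in $\mathbb S_k$ shows that injectivity fails. ∎

### C One round of the algorithm

Assume that $\mathbf D$ is invertible, $\lambda_s(\mathbf D)\le\lambda<\infty$ and $\theta_s(\mathbf\Psi)\le\theta<\infty$.

**Eliminating the coordinates in $J$.** Let $|J|\le s$. If $\mathbf u$ is supported on $J$ and $(\mathbf D\mathbf u)_J=\mathbf 0$, then Eq. 4 gives $\mathbf D\mathbf u=\mathbf 0$, so $\mathbf u=\mathbf 0$. The principal submatrix of $\mathbf D$ on $J$ is therefore invertible.

Consequently, for each $\mathbf r$ there is a unique $\mathbf u$ supported on $J$ with $(\mathbf D\mathbf u)_J=\mathbf r_J$. Define $\Pi_J\mathbf r=\mathbf r-\mathbf D\mathbf u$. This vector vanishes on $J$, and Eq. 4 gives

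$$\|\Pi_J\mathbf r\|\le\|\mathbf r_{J^c}\|+\lambda\|\mathbf r_J\|,\qquad\|\mathbf r-\Pi_J\mathbf r\|\le(1+\lambda)\|\mathbf r_J\|. \tag{9}$$

The map $\Pi_J$ is linear, and $\Pi_J\mathbf D\mathbf x=\mathbf 0$ whenever $\operatorname{supp}\mathbf x\subseteq J$. It is used only in the analysis.

**Lemma C.1.** *Let $\mathbf b=\mathbf\Psi\mathbf g$. Let $\mathbf h$ be supported on $K$, put $\sigma=\|\mathbf g-\mathbf D\mathbf h\|$, and suppose that $S=J\cup K$ has at most $s$ elements. Then (P5) has a minimizer. For any minimizer $(\mathbf x,\mathbf v)$, put*

$$\mathbf r=\mathbf g-\mathbf D\mathbf x,\qquad a=\|\mathbf v_K\|,\qquad\zeta=\|(\mathbf r-\mathbf v)_S\|.$$

*Then $\|\mathbf v\|\le\|\Pi_J\mathbf g\|$ and $\|\mathbf r_S\|\le a+\zeta$. Moreover,*

$$\zeta\le\theta\,(\|\mathbf r_{S^c}\|+\|\mathbf v_{S^c}\|), \tag{10}$$

$$\|\mathbf r_{S^c}\|\le\lambda(a+\zeta)+\bar\lambda\sigma, \tag{11}$$

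$$\|\mathbf v_{S^c}\|\le\|\mathbf r_{S^c}\|+\bar\lambda\zeta. \tag{12}$$

*Proof.* Write $\Pi_J\mathbf g=\mathbf g-\mathbf D\mathbf u$, with $\mathbf u$ supported on $J$. The pair $(\mathbf u,\Pi_J\mathbf g)$ is feasible for (P5). The linear program is bounded below, so it has a minimizer, and $\|\mathbf v\|\le\|\Pi_J\mathbf g\|$.

The equality constraint says that $\mathbf z=\mathbf r-\mathbf v$ lies in $\ker\mathbf\Psi$. The definition of $\theta_s$ then gives Eq. 10. Since $\mathbf v_J=\mathbf 0$, we have $\|\mathbf v_S\|=a$, and so $\|\mathbf r_S\|\le a+\zeta$.

Put $\mathbf f=\mathbf g-\mathbf D\mathbf h$. Then $\mathbf r-\mathbf f=\mathbf D(\mathbf h-\mathbf x)$, and $\mathbf h-\mathbf x$ is supported on $S$. By Eq. 4,

$$\|\mathbf r_{S^c}\|\le\lambda\|\mathbf r_S\|+\lambda\|\mathbf f_S\|+\|\mathbf f_{S^c}\|.$$

This implies Eq. 11.

Finally, $\Pi_J\mathbf g=\Pi_J\mathbf r$ and $\mathbf r_J=\mathbf z_J$. By Eq. 9,

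$$\begin{aligned}a+\|\mathbf v_{S^c}\|=\|\mathbf v\|&\le\|\mathbf r_{S^c}\|+\|\mathbf r_{S\setminus J}\|+\lambda\|\mathbf r_J\|\\&\le\|\mathbf r_{S^c}\|+a+\|\mathbf z_{S\setminus J}\|+\lambda\|\mathbf z_J\|.\end{aligned}$$

The last two terms sum to at most $\bar\lambda\zeta$. Cancelling $a$ gives Eq. 12. ∎

We also use two facts about Step 3. First, it preserves $0\le w_j\le1$ for all $j$, and $w_j=1$ for $j\in J$. Second, it always adds a new index, even when $t=0$, because $v_{j^*}\ne0$ and $\mathbf v_J=\mathbf 0$.

### D Proof of Theorem 3.1

Let $K=\operatorname{supp}\mathbf h$ and $\mathbf g=\mathbf D\mathbf h$, so that $\sigma=0$. We show by induction that, at the start of every round,

$$w(K^c)\le\lambda q\,w(K). \tag{13}$$

This holds initially. Suppose that it holds at the start of some round. Then

$$|J\setminus K|\le w(K^c)\le\lambda qk,$$

so $S=J\cup K$ has at most $(1+\lambda q)k\le s$ elements. Lemma C.1 therefore applies. Eqs. 11 and 12 give

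$$\|\mathbf r_{S^c}\|\le\lambda a+\lambda\zeta,\qquad\|\mathbf v_{S^c}\|\le\lambda a+(\lambda+\bar\lambda)\zeta .$$

Substituting these bounds into Eq. 10 yields $\zeta\le2\lambda\theta a+(2\lambda+\bar\lambda)\theta\zeta$. By Eq. 6,

$$\zeta\le\frac{2\lambda\theta\,a}{1-(2\lambda+\bar\lambda)\theta}. \tag{14}$$

Since $\mathbf v_J=\mathbf 0$, it follows that

$$\|\mathbf v_{K^c}\|=\|\mathbf v_{S^c}\|\le\lambda a\left(1+\frac{2(\lambda+\bar\lambda)\theta}{1-(2\lambda+\bar\lambda)\theta}\right)=\lambda q\,\|\mathbf v_K\|.$$

Step 3 adds $t\|\mathbf v_{K^c}\|$ to $w(K^c)$ and $t\|\mathbf v_K\|$ to $w(K)$, with $t\ge0$. So Eq. 13 is preserved.

Thus $|J|\le s$ throughout. Each update enlarges $J$, so the algorithm stops after at most $s+1$ linear programs. In the last round, $\mathbf v=\mathbf 0$ and hence $a=0$. Eq. 14 gives $\zeta=0$, and Lemma C.1 then gives $\mathbf r_S=\mathbf r_{S^c}=\mathbf 0$. Since $\mathbf r=\mathbf D(\mathbf h-\mathbf x)$ and $\mathbf D$ is invertible, $\mathbf x=\mathbf h$. ∎

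### E Proof of Corollary 3.1 and the pattern counts

If $\lambda\ge1$ and $\theta=1/(5\lambda)$, then $(2\lambda+\bar\lambda)\theta=3/5$ and $q=3$. So Eq. 6 holds whenever $s\ge(1+3\lambda)k$. Remark 3.1(a) allows $\lambda=1$ in the dominant case, which proves (a).

For the pattern counts, we use two published results.

- Suppose that an $m\times N$ matrix has independent isotropic rows with a common subgaussian parameter. If $m\ge c\delta^{-2}\big(r\ln(eN/r)+\ln(2/p)\big)$, then the matrix divided by $\sqrt m$ has $\delta_r\le\delta$ with probability at least $1-p$. The constant $c$ depends only on the subgaussian parameter [9, Theorem 9.6].
- A matrix with $\delta_{2s}<1$ has $\theta_s\le\sqrt2\,\delta_{2s}/(1-\delta_{2s})$ [4, Lemma 2.2].

The rows of $\mathbf L^T\mathbf W$ are orthogonal images of independent sign vectors. They are therefore isotropic and subgaussian with an absolute parameter. Let $0<\theta\le1/5$ and $2s\le N$, and take $r=2s$ and $\delta=\theta/2$. Rescaling does not change the kernel, so for absolute constants $c',c''>0$,

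$$m\ge c'\theta^{-2}s\ln(eN/s)\quad\Longrightarrow\quad\Pr\big[\theta_s(\mathbf\Phi)\le\theta\big]\ge1-2e^{-c''\theta^2m}.$$

The choice $(s,\theta)=(4k,1/5)$ proves (b). The choices $(\lceil(1+3\lambda)k\rceil,\,1/(5\lambda))$ and $(\lceil12k/\varepsilon\rceil+k,\,\varepsilon/24)$ give the other two counts in Section 3.

For (c), the bound is trivial if $m\ge N$. Otherwise, Lemma 3.1 with $\lambda=1$ forces $\theta_{2k}(\mathbf\Phi)<1$. Every $2k$-sparse vector $\mathbf x$ then minimizes $\|\mathbf y\|$ subject to $\mathbf\Phi\mathbf y=\mathbf\Phi\mathbf x$ [8, Lemma 2.2]. For $m<N$ and $k<N/2$, any matrix with this property has $m\ge k\ln(N/4k)/\ln9$ [8, Lemma 2.4]. ∎

### F Proof of Theorem 3.2

Take $\lambda=1$ and $\theta=\varepsilon/24$. Let $\mathbf h\in\mathbb S_k$ attain $\sigma=\sigma_k(\mathbf g)$, and let $K=\operatorname{supp}\mathbf h$. Every round has $|J\cup K|\le n+k=s$, so Lemma C.1 always applies.

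Put $R(J)=\|\Pi_J\mathbf g\|$. By Eq. 9, $R(J)\le\|\mathbf g-\mathbf D\mathbf x\|$ for every $\mathbf x$ supported on $J$, and $\Pi_J\mathbf g$ is itself such a residual. So $R(J)$ is the least residual norm attainable on $J$. In particular, it does not increase as $J$ grows.

In any round, Lemma C.1 and Eq. 9 give

$$\|\mathbf v\|\le R(J)\le\|\mathbf r\|\le R(J)+2\|\mathbf r_J\|\le R(J)+2\zeta .$$

Eq. 11 and the bound on $\|\mathbf r_S\|$ also give $\|\mathbf r\|\le2a+\sigma+2\zeta$. By Eq. 10,

$$2\zeta\le2\theta(\|\mathbf r\|+\|\mathbf v\|)\le4\theta\|\mathbf r\|=\frac\varepsilon6\|\mathbf r\|.$$

Combining these inequalities,

$$(1-\varepsilon/6)\,\|\mathbf r\|\le R(J),\qquad(1-\varepsilon/6)\,R(J)\le2a+\sigma. \tag{15}$$

Suppose that $(1-\varepsilon/3)R(J)>\sigma$ in the last round. By monotonicity, the same inequality holds in every round. Eq. 15 then gives, in every round,

$$\|\mathbf v_K\|=a>\frac{\varepsilon}{12}R(J)\ge\frac{\varepsilon}{12}\|\mathbf v\|.$$

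So $\mathbf v$ is never zero, the algorithm performs $n$ updates, and the final weights satisfy $\|\mathbf w\|\ge n$. At least one update has $t>0$. Summing over the updates, we obtain

$$k\ge w(K)>\frac{\varepsilon}{12}\|\mathbf w\|\ge\frac{\varepsilon n}{12}\ge k,$$

which is a contradiction.

Thus $(1-\varepsilon/3)R(J)\le\sigma$ in the last round. By Eq. 15,

$$\|\mathbf r\|\le\frac{\sigma}{(1-\varepsilon/3)(1-\varepsilon/6)}\le\frac{\sigma}{1-\varepsilon/2}\le(1+\varepsilon)\sigma .$$

The output is supported on $J$, and $|J|\le n$. ∎

### G Proof of Corollary 3.2

Put $\mathbf D'=\mathbf D+\mathbf E+2\eta\mathbf I$, so that $\widetilde{\mathbf A}+2\eta\mathbf\Phi=\mathbf\Phi\mathbf D'$. For every $j$,

$$D'_{jj}-\sum_{i\ne j}|D'_{ij}|\ge\Big(D_{jj}-\sum_{i\ne j}|D_{ij}|\Big)+2\eta-\sum_i|E_{ij}|\ge\eta .$$

Hence $\|\mathbf D'\mathbf y\|\ge\eta\|\mathbf y\|$ for all $\mathbf y$, and $\mathbf D'^T$ is dominant. Also, $\|(\mathbf D'-\mathbf D)\mathbf y\|\le3\eta\|\mathbf y\|$. These two bounds give $\|\mathbf D\mathbf y\|\le4\|\mathbf D'\mathbf y\|$.

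Fix $\mathbf h\in\mathbb S_k$, and put

$$\rho=\|\mathbf g-\mathbf D'\mathbf h\|\le\|\mathbf g-\mathbf D\mathbf h\|+3\eta\|\mathbf h\|.$$

By Remark 3.1(a), Theorem 3.2 applies to $\mathbf D'$ with $\varepsilon=1$. It gives $\|\mathbf g-\mathbf D'\hat{\mathbf h}\|\le2\rho$, so $\|\mathbf D'(\hat{\mathbf h}-\mathbf h)\|\le3\rho$. Therefore

$$\|\mathbf g-\mathbf D\hat{\mathbf h}\|\le\|\mathbf g-\mathbf D\mathbf h\|+12\rho\le13\|\mathbf g-\mathbf D\mathbf h\|+36\eta\|\mathbf h\|.\qquad∎$$

### H Proof of Proposition 4.1

Any $m+1\le N-1$ columns of $\mathbf\Phi$ are linearly dependent. After reordering and scaling, there is therefore a vector $\mathbf z\in\ker\mathbf\Phi$ with $z_1=1$ and $z_2=0$.

The vector $\mathbf y=\mathbf e_1-\mathbf z$ vanishes in its first two coordinates, so $\widehat{\mathbf T}_\beta^T\mathbf y=\mathbf y$. Hence $\mathbf A\mathbf y=\mathbf\Phi\mathbf e_1$, and $\mathbf y$ is feasible for (P4) for every $\beta$.

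The true row is $\mathbf h_1=(\mathbf e_1-\beta\mathbf e_2)/(1-\beta^2)$, and $\|\mathbf h_1\|=1/(1-\beta)$. This exceeds $\|\mathbf y\|$ for all $\beta$ sufficiently close to $1$. ∎
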